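# From the MST to low degree, one swap at a time: Tight bounds for anytime degree-bounded spanning trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Könemann and Ravi for degree-bounded minimum-cost spanning trees starts at an MST, swaps one edge at a time, and may be stopped at any moment. We ask whether every tree along such a sequence can be near-optimal for the degrees it has, and how many swaps this requires.

Given an $n$-node graph with nonnegative costs and bounds $B_v\ge2$, let $\mathrm{opt}_k$ be the least cost of a spanning tree with degrees at most $B_v+k$. In polynomial time we compute a sequence of $O(n^{3/2})$ swaps, starting at an MST, in which every tree that exceeds some bound by $k+3$ costs at most $\mathrm{opt}_k$. For every feasible $k\ge0$, the sequence also contains a tree of cost at most $\mathrm{opt}_k$ with degrees at most $B_v+k+1$.

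The number of swaps is optimal. On instances with exponentially large costs, $\Omega(n^{3/2})$ swaps are needed even if we allow any cost factor and any constant additive degree error. Error 2 in place of 3 is always attainable, and is attainable in polynomial time if a constant factor is lost in cost. Error 1 is NP-hard to attain.

**Keywords:** approximation algorithms, bicriteria approximation, degree-bounded spanning trees, reconfiguration, Lagrangean relaxation

## 1. INTRODUCTION

### 1.1 Formulation

An instance consists of a connected graph $G=(V,E)$ on $n\ge2$ nodes, nonnegative integer edge costs $c$, and integer bounds $B_v\ge2$. All trees below are spanning trees. The *excess* of a tree $T$ is
$$\mathrm{exc}(T)=\max_{v\in V}\,(\deg_T(v)-B_v)^+ ,$$
where $x^+=\max\{x,0\}$. For an integer $k\ge0$, let $\mathrm{opt}_k$ be the minimum cost of a tree of excess at most $k$, or $\infty$ if there is none. Let $k^*$ be the least $k$ with $\mathrm{opt}_k<\infty$. When all $B_v=2$, these values form the entire trade-off curve between cost and maximum degree.

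A tree $T$ is *$(\alpha,a)$-good for $k$* if
$$c(T)\le\alpha\cdot\mathrm{opt}_k\qquad\text{and}\qquad \mathrm{exc}(T)\le k+a .$$
We call $a$ the *slack*. A *swap* replaces one edge of a tree so as to give another tree. For $\alpha\ge1$ and an integer $a\ge1$, an *$(\alpha,a)$-descent* is a sequence of trees, each one swap from the last, such that

1. the first tree is an MST,
2. the last tree has excess at most $k^*+1$, and
3. every tree is $(\alpha,a)$-good for some $k\ge0$.

Its *length* is the number of swaps. Condition 3 implies that, wherever we stop, a tree of excess $d\ge a$ costs at most $\alpha\cdot\mathrm{opt}_{d-a}$.

A descent contains an $(\alpha,a)$-good tree for *every* $k\ge k^*$. Indeed, a swap changes the excess by at most one, so the first tree of excess at most $k+a$ either is the MST or has excess exactly $k+a$.

### 1.2 Previous work and our result

For a single vector of bounds the problem is well understood. Fürer and Raghavachari [8] obtained additive degree error one in the absence of costs. Goemans [9] obtained optimal cost with error two, and Singh and Lau reduced the error to one. Let $\mathrm{lp}_k\le\mathrm{opt}_k$ be the value of
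$$\min\{c(x): x\in\mathrm{SP}_G,\ x(\delta(v))\le B_v+k\ \ \forall v\in V\},\tag{LP$_k$}$$
where $\mathrm{SP}_G$ is the spanning tree polytope.

**THEOREM 1 (SEE [13]).** *If* (LP$_k$) *is feasible, then a tree of excess at most $k+1$ and cost at most $\mathrm{lp}_k$ can be computed in polynomial time.*

Faster algorithms for variants of the problem appear in [2, 5]. All of these guarantees concern only the final tree.

Könemann and Ravi [12] reach degrees $O(B_v+\log n)$ from an MST by $O(n^4)$ swaps, and they point out that their algorithm can be interrupted. Their analysis bounds every intermediate cost by $O(\mathrm{opt}_0)$. But a tree that still has excess $k$ should be compared with $\mathrm{opt}_k$, which can be far smaller. This is the origin of our question.

Swap sequences have been studied for each criterion separately. Solomon and Solomon [14] join any two trees without exceeding the larger cost, but do not control degrees. Bousquet et al. [3] join a tree of maximum degree $d$ to one of maximum degree $d-1$ without exceeding $d$, but do not consider costs. Applied to the trees of Theorem 1, their lemma gives a $(2,2)$-descent of length $O(n^2)$. This is the best we can extract from earlier work.

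We remove the loss in cost and determine the number of swaps.

**THEOREM 2.** *There is a polynomial-time algorithm that, given an instance and an integer $a$ with $3\le a\le n$, computes a $(1,a)$-descent of length $O(n^{3/2}/\sqrt a)$. For $a=3$, the descent contains a $(1,1)$-good tree for every $k\ge k^*$.*

**THEOREM 3.** *Let $\alpha\ge1$, let $a\ge0$ be an integer, and let $n\ge32(a+2)$ be even. There is an $n$-node instance, with all $B_v=2$ and costs of $O(n\log(\alpha n))$ bits, with the following property. Every swap sequence that contains an $(\alpha,a)$-good tree for each $k\ge k^*$, in any order, has length $\Omega(n^{3/2}/\sqrt{a+2})$. The hidden constant is absolute.*

The next theorem concerns slack below three.

**THEOREM 4.**

1. *Every instance has a $(1,2)$-descent of length $O(n^{3/2})$ that contains an exactly optimal tree for every $k\ge k^*$.*
2. *A $(4,2)$-descent of length $O(n^{3/2})$, along which the excess never increases, can be computed in polynomial time.*
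3. *Unless* P = NP, *there is no $\alpha$ for which a polynomial-time algorithm computes an $(\alpha,1)$-descent on every instance.*

Thus, if a constant cost factor is allowed as in [12], slack 2 is the exact threshold for polynomial time, assuming P ≠ NP. We leave open whether a $(1,2)$-descent can be computed in polynomial time. Unlike the algorithm of [12], ours solve linear programs.

The upper bounds have two ingredients. The first controls cost and degrees together along a shortest swap sequence between two arbitrary trees.

**THEOREM 5.** *Given trees $T$ and $T'$, we can compute in polynomial time a sequence of exactly $|T\setminus T'|$ swaps from $T$ to $T'$, and a tree $R$ on it, with the following property. Every tree $Z$ from $T$ to $R$ satisfies*
$$c(Z)\le c(T),\qquad \deg_Z(v)\le\max\{\deg_T(v)+2,\ \deg_{T'}(v)+1\}\quad\forall v\in V,$$
*and every tree from $R$ to $T'$ satisfies the same inequalities with $T$ and $T'$ interchanged.*

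The second is a proximity bound: suitably chosen trees for $k$ and $k+1$ differ in only $O((n/k)^2)$ edges.

Several ideas come from earlier work. Orienting a sparse graph to turn degree bounds into a partition matroid is due to Goemans [9]. Letting two trees meet at a cheaper one appears in [14]. Counting swaps by ranks of slopes is a classical device for parametric spanning trees [11]. Bernstein, Holm and Rotenberg [1] prove an $\Omega(n^{3/2})$ bound related to Theorem 3, for maintaining an assignment of exactly minimum maximum load as clients arrive.

Section 2 collects tools. Section 3 presents the algorithm and proves Theorems 5 and 2. Sections 4 and 5 prove Theorems 4 and 3.

## 2. EXCHANGES AND NODE MULTIPLIERS

We write $\mathrm{dist}(T,T')=|T\setminus T'|$, and we let $[T,T']$ be the set of trees $Z$ with $T\cap T'\subseteq Z\subseteq T\cup T'$. For multipliers $\lambda\in\mathbb R^V_{\ge0}$, put $c^\lambda_{uv}=c_{uv}+\lambda_u+\lambda_v$.

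For the upper bounds we assume that $c$ is *generic*: costs are positive, and distinct edge sets have distinct costs. To achieve this, replace the cost of the $i$th edge $e$ by $2^{|E|+3}c_e+2^i$. For $\alpha\in\{1,4\}$, an inequality $c(T)\le\alpha\,c(T')$ for the new costs implies the same inequality for the old ones, so nothing is lost.

### 2.1 Two facts about matroids

**Symmetric exchange [4].** For trees $T,T'$ and $e\in T'\setminus T$, there is an $f\in T\setminus T'$ such that $T+e-f$ and $T'-e+f$ are both trees.

**Matroid intersection [6].** Let $\mathcal F$ be the set of trees that contain one given edge set and avoid another. Let the sets $E_v\subseteq E$ be pairwise disjoint, with integer capacities $\kappa_v$. Then the polytope
$$Q=\{x\in\mathrm{conv}(\mathcal F): x(E_v)\le\kappa_v\ \ \forall v\}$$
is integral. If $R$ is a cheapest tree in $Q$, LP duality therefore gives multipliers $\nu\ge0$ such that
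$$R\text{ minimizes } c(Z)+\sum_v\nu_v|Z\cap E_v|\text{ over }Z\in\mathcal F,\qquad \nu_v>0\Rightarrow|R\cap E_v|=\kappa_v.\tag{1}$$
Both $R$ and $\nu$ can be computed in polynomial time, as can optimal solutions and multipliers for (LP$_k$) [10].

### 2.2 Anchor trees

Let $k_0\le k^*$ be the least $k\ge0$ for which (LP$_k$) is feasible. For $k\ge k_0$, fix an optimal solution $x^k$ and optimal multipliers $\lambda^k$ for the degree constraints. By complementary slackness, $x^k$ is a convex combination of $c^{\lambda^k}$-minimum trees, and
$$\lambda^k_v>0\ \Rightarrow\ x^k(\delta(v))=B_v+k.\tag{2}$$

**LEMMA 1.** *For $k\ge k_0$, we can compute in polynomial time a $c^{\lambda^k}$-minimum tree $U_k$ with $\mathrm{exc}(U_k)\le k+1$ and $c(U_k)\le\mathrm{lp}_k$.*

PROOF. Write $\lambda=\lambda^k$. Let $q$ be a common denominator of its entries, and put $M=q\,(c(E)+1)$. Theorem 1, applied to the costs $c+Mc^\lambda$, gives a tree $U$ of excess at most $k+1$ with
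$$c(U)+Mc^\lambda(U)\le c(x^k)+Mc^\lambda(x^k).$$
If $U$ were not $c^\lambda$-minimum, then $c^\lambda(U)\ge c^\lambda(x^k)+1/q$. This would give $c(x^k)>c(E)$, which is impossible. Hence $c^\lambda(U)=c^\lambda(x^k)$, and so $c(U)\le c(x^k)$. ∎

We call the trees $U_k$ *anchors*. For $k\ge n$ the degree constraints are redundant, so $U_k$ is the MST.

## 3. DESCENTS WITH NO LOSS IN COST

Algorithm 1 computes anchors at spacing $a-2$ and joins consecutive anchors by Theorem 5.

**Algorithm 1** Computing a $(1,a)$-descent.

1. Set $s\leftarrow a-2$ and $k_j\leftarrow k_0+js$. Let $J$ be least with $k_J\ge n$.
2. Compute $U_{k_0},\dots,U_{k_J}$.
3. For $j=J-1,\dots,0$, output the sequence of Theorem 5 from $U_{k_{j+1}}$ to $U_{k_j}$.

### 3.1 Joining two trees

We now describe the sequence of Theorem 5. Root $T$ and $T'$ at an arbitrary node. The *owner* of an edge of $T\setminus T'$ is its end nearer to the root in $T$. The owner of an edge of $T'\setminus T$ is its end nearer to the root in $T'$.

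Let $E_v$ be the set of edges owned by $v$, and call $\ell_Z(v)=|Z\cap E_v|$ the *load* of $v$ in $Z$. Apply (1) with
$$\mathcal F=[T,T'],\qquad \kappa_v=\max\{\ell_T(v),\ell_{T'}(v)\}$$
to obtain $R$ and $\nu$. Put $w_e=c_e+\nu_v$ for $e\in E_v$, and $w_e=c_e$ for $e\in T\cap T'$.

Algorithm 2 walks from $R$ to $T$. In it, a node $v$ is *open* if $v$ owns an edge of $T\setminus Z$ and $\ell_Z(v)\le\ell_T(v)$.

**Algorithm 2** Walking from $R$ to $T$. Start with $Z\leftarrow R$ and repeat until $Z=T$:

1. Choose an open node $v$ with largest $\nu_v$, and an edge $e\in T\setminus Z$ that it owns.
2. Among the edges of $Z\setminus T$ on the cycle of $Z+e$, choose $f$ with largest $w_f$.
3. Set $Z\leftarrow Z+e-f$.

An open node exists whenever $Z\neq T$. To see this, note that a node owning no edge of $T\setminus Z$ has $\ell_Z(v)\ge\ell_T(v)$. If no node were open, every other node would have $\ell_Z(v)>\ell_T(v)$, and there is at least one such node. This is impossible, since $Z$ and $T$ have the same total load.

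The edge $f$ exists because $T$ is acyclic. So the walk ends after $|T\setminus R|$ swaps. We walk from $R$ to $T'$ in the same way. Since $R\in[T,T']$, the two walks have total length $|T\setminus R|+|T'\setminus R|=|T\setminus T'|$.

### 3.2 Analysis: Performance guarantee

For $t>0$, let $L_t=\{v:\nu_v\ge t\}$.

**CLAIM 1.** *Throughout Algorithm 2,*

* (a) *$Z$ is $w$-minimum in $[Z,T]$;*
* (b) *$\ell_Z(L_t)\ge\ell_T(L_t)$ for all $t>0$;*
* (c) *$\ell_Z(v)\le\max\{\ell_T(v)+1,\ell_{T'}(v)\}$ for all $v$.*

PROOF. All three hold for $Z=R$, by (1), the choice of $\kappa$, and the inclusion $[R,T]\subseteq[T,T']$. Consider a step from $Z$ to $Z_1=Z+e-f$, where $e$ is owned by $v$.

(a) Let $Y\in[Z_1,T]$. Then $Y\in[Z,T]$ and $e\in Y$. Symmetric exchange gives $f'\in Z\setminus Y$ such that $Z+e-f'$ and $Y-e+f'$ are trees. The edge $f'$ lies on the cycle of $Z+e$, and it is not in $T$ because $Z\cap T\subseteq Y$. Hence $w_{f'}\le w_f$. Since $Y-e+f'\in[Z,T]$, we obtain
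$$w(Y)\ge w(Z)+w_e-w_{f'}\ge w(Z_1).$$

(b) Let $y$ be the owner of $f$. The load of $L_t$ falls only if $y\in L_t$ and $v\notin L_t$, and then it falls by one. In that case no node of $L_t$ is open, by the choice of $v$. So $\ell_Z(u)\ge\ell_T(u)$ for every $u\in L_t$.

This inequality is strict at $y$. If $y$ owns an edge of $T\setminus Z$, it is strict because $y$ is not open. Otherwise it is strict because $y$ owns $f\in Z\setminus T$. Thus $\ell_Z(L_t)\ge\ell_T(L_t)+1$ before the step.

(c) Only the load of $v$ can rise, and it was at most $\ell_T(v)$. ∎

PROOF OF THEOREM 5. By symmetry it suffices to consider a tree $Z$ on the walk from $R$ to $T$. Part (a) gives $w(Z)\le w(T)$. Integrating (b) over $t$ gives $\sum_v\nu_v\ell_Z(v)\ge\sum_v\nu_v\ell_T(v)$. Subtracting the second inequality from the first yields $c(Z)\le c(T)$.

Now fix a node $v$, and let $g$ be its degree in $T\cap T'$. Let $p$ and $p'$ count the edges at $v$ in $T\setminus T'$ and in $T'\setminus T$, respectively, that $v$ does not own. Such an edge is the parent edge of $v$ in its tree, so $p,p'\le1$. We have
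$$\deg_T(v)=g+\ell_T(v)+p,\qquad\deg_{T'}(v)=g+\ell_{T'}(v)+p',$$
and $\deg_Z(v)\le g+\ell_Z(v)+p+p'$. Part (c) now gives the degree bound. ∎

Apply Theorem 5 to $T=U_k$ and $T'=U_{k+s}$, where $s=a-2\ge1$.

* Trees on the side of $T$ cost at most $\mathrm{lp}_k$ and have excess at most $\max\{k+3,k+s+2\}=k+a$. They are $(1,a)$-good for $k$.
* Trees on the side of $T'$ cost at most $\mathrm{lp}_{k+s}$ and have excess at most $k+s+3$. They are $(1,a)$-good for $k+s$.

The output starts at the MST and ends with excess at most $k_0+1\le k^*+1$, so it is a $(1,a)$-descent. For $a=3$ it contains every anchor. It remains to bound its length.

### 3.3 Analysis: Number of swaps

We first pair up the edges of two trees that are optimal for different weights.

**LEMMA 2.** *Let $T$ be $w$-minimum and let $T'$ be $w'$-minimum. There is a bijection $\varphi:T\setminus T'\to T'\setminus T$ with $w_{\varphi(f)}\ge w_f$ and $w'_{\varphi(f)}\le w'_f$ for all $f$.*

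PROOF. Contract $T\cap T'$ and delete all edges outside $T\cup T'$. Order the remaining edges by $w$, breaking ties in favor of $T$. On this order Kruskal's algorithm returns $T\setminus T'$. On the order by $w'$, with ties broken in favor of $T'$, it returns $T'\setminus T$.

Transform the first order into the second by transposing adjacent edges that the two orders rank differently. When $e$ moves ahead of $f$, we have $w_e\ge w_f$ and $w'_e\le w'_f$.

Kruskal's algorithm selects an edge exactly when its predecessors do not span it. A transposition can therefore only add $e$ to the output or remove $f$ from it. As the size of the output is fixed, it either changes nothing or replaces $f$ by $e$. Following each edge of $T\setminus T'$ through these replacements defines $\varphi$. ∎

For $W\subseteq V$, an edge is *inside* $W$ if both its ends lie in $W$. Call $(T,\lambda)$ *$W$-optimal* if $\lambda$ vanishes outside $W$ and $T$ is $c^\lambda$-minimum among the trees that have the same edges inside $W$ as $T$.

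**LEMMA 3.** *Let $(T,\lambda)$ and $(T',\lambda')$ be $W$-optimal. Let $q$ be the number of nodes with $\lambda_v\ne\lambda'_v$, and put*
$$D=\sum_{v:\lambda_v>\lambda'_v}(\deg_{T'}(v)-\deg_T(v))^+\ +\sum_{v:\lambda_v<\lambda'_v}(\deg_T(v)-\deg_{T'}(v))^+ .$$
*Then $\mathrm{dist}(T,T')\le3|W|+q\,(D+6|W|)$.*

PROOF. Obtain $w$ from $c^\lambda$ by changing only the edges inside $W$: subtract a large constant on those in $T$, and add it on the others. Then $T$ is $w$-minimum among all trees. Define $w'$ from $(T',\lambda')$ in the same way. Lemma 2 gives $\mathrm{dist}(T,T')$ disjoint pairs $(f,e)$ with $e=\varphi(f)$.

Discard every pair that contains an edge inside $W$. The two trees together have at most $2|W|$ such edges, so at most $2|W|$ pairs are discarded. A discarded pair with $j\in\{1,2\}$ edges inside $W$ has at most $j+2\le3j$ edge-ends in $W$. The discarded pairs therefore have at most $6|W|$ edge-ends in $W$ altogether.

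For an edge $e$ in a remaining pair, let $o(e)$ be its end in $W$. If it has none, let $o(e)$ be a dummy node $0$ with $\lambda_0=\lambda'_0=0$. Every remaining pair satisfies
$$c_e+\lambda_{o(e)}\ge c_f+\lambda_{o(f)},\qquad c_e+\lambda'_{o(e)}\le c_f+\lambda'_{o(f)}.\tag{3}$$
Put $\theta=\lambda-\lambda'$. By (3), $\theta_{o(e)}\ge\theta_{o(f)}$. Call the pair *flat* if equality holds, and *rising* otherwise.

For a flat pair both inequalities in (3) are tight, so $c_e-c_f=\lambda_{o(f)}-\lambda_{o(e)}$. View each flat pair as a link between $o(f)$ and $o(e)$ in a multigraph on $W\cup\{0\}$. A cycle of links, including a loop, would give a vanishing signed sum of the costs of distinct edges. This contradicts genericity. The links thus form a forest, and there are at most $|W|$ flat pairs.

To count rising pairs, replace the values $\theta_v$ by their signed ranks. That is, choose integers $\rho_v$ for $v\in W\cup\{0\}$, ordered exactly as the $\theta_v$ are, with $\rho_0=0$ and $|\rho_v|\le q$. The difference $\rho_{o(e)}-\rho_{o(f)}$ is zero for a flat pair and at least one for a rising pair. Summing over the remaining pairs, the number of rising pairs is at most
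$$\sum_{(f,e)}\big(\rho_{o(e)}-\rho_{o(f)}\big)\ \le\ \sum_{v\in W}\rho_v\big(\deg_{T'}(v)-\deg_T(v)\big)+6q|W|\ \le\ qD+6q|W|.$$
Here $6q|W|$ accounts for the edge-ends of the discarded pairs. Adding the numbers of discarded, flat and rising pairs proves the lemma. ∎

**LEMMA 4.** *For $k\ge k_0$ and $s\ge1$, we have $\mathrm{dist}(U_k,U_{k+s})\le58\,s\,n^2/(k+1)^2$.*

PROOF. Put $h=n/(k+1)$, and let $P$ and $P'$ be the supports of $\lambda^k$ and $\lambda^{k+s}$. The numbers $x^k(\delta(v))-1$ are nonnegative and sum to $n-2$. By (2), they are at least $k+1$ on $P$. Hence $|P|\le h$, and likewise $|P'|\le h$.

First apply Lemma 3 with $W=P$ and $\lambda=\lambda'=\lambda^k$, so that $q=0$. It shows that every $c^{\lambda^k}$-minimum tree $Y$ is within distance $3h$ of $U_k$. Consequently $\sum_v(\deg_Y(v)-\deg_{U_k}(v))^+\le6h$. Since $x^k$ is a convex combination of such trees, convexity and (2) give
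$$\sum_{v\in P}\big(B_v+k-\deg_{U_k}(v)\big)^+\le6h.\tag{4}$$
The same inequality holds with $P'$ and $k+s$ in place of $P$ and $k$.

Now apply Lemma 3 to $(U_k,\lambda^k)$ and $(U_{k+s},\lambda^{k+s})$, with $W=P\cup P'$. The first sum in $D$ runs over a subset of $P$, and $U_{k+s}$ has excess at most $k+s+1$. By (4), this sum is at most $6h+(s+1)h$. The second sum runs over a subset of $P'$, and $U_k$ has excess at most $k+s$. So this sum is at most $6h$.

Since $q\le|W|\le2h$, the distance is at most $6h+2(s+25)h^2$. For $h\ge1$ this is at most $58sh^2$. For $h<1$ the set $W$ is empty, and the distance is zero. ∎

PROOF OF THEOREM 2. The quality of the descent was established in Section 3.2. Its length is $\sum_j\mathrm{dist}(U_{k_j},U_{k_{j+1}})$. Put $t=\lceil\sqrt{n/s}\,\rceil$. Bound the terms with $j\le t$ by $n$, and bound the others by Lemma 4, using $k_j\ge js$. The length is at most
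$$(t+1)\,n+\sum_{j>t}\frac{58\,n^2}{s\,j^2}\ \le\ (t+1)\,n+\frac{58\,n^2}{s\,t}\ =\ O\!\left(\frac{n^{3/2}}{\sqrt s}\right),$$
and $s\ge a/3$. The algorithm makes $O(n)$ calls to polynomial-time routines. ∎

## 4. SLACK BELOW THREE

### 4.1 Passing through exactly optimal trees

For $k\ge k^*$, let $O_k$ be the cheapest tree of excess at most $k$. These trees need not be optimal for (LP$_k$). For large $k$, however, they acquire multipliers once a few edges are fixed.

**LEMMA 5.** *If $k\ge k^*$ and $k^2\ge8n$, then $\mathrm{dist}(O_k,O_{k+1})\le160\,n^2/k^2$.*

PROOF. Let $W$ be the set of nodes of degree greater than $k/2+1$ in $O_k$ or in $O_{k+1}$. In any tree the numbers $\deg(v)-1$ sum to $n-2$, so $|W|\le4n/k\le k/2$.

Fix $j\in\{k,k+1\}$, write $O=O_j$, and let $\mathcal F$ be the set of trees with the same edges inside $W$ as $O$. On $\mathcal F$, the constraint $\deg(v)\le B_v+j$ for $v\in W$ is a capacity on the edges from $v$ to $V\setminus W$. These edge sets are disjoint. The constraints for $v\in W$ therefore define an integral polytope $Q$ as in Section 2.1.

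We claim that $O$ is cheapest in $Q$. Otherwise some vertex $R$ of $Q$ adjacent to $O$ is cheaper. Let $z$ be the midpoint of $O$ and $R$, and let $\Phi$ be the smallest face of $\mathrm{conv}(\mathcal F)$ containing $z$. The smallest face of $Q$ containing $z$ has dimension one, and $Q$ has only $|W|$ additional constraints. Hence $\dim\Phi\le|W|+1$.

For each $e\in R\setminus O$, symmetric exchange gives trees $O+e-f$ and $R-e+f$ in $\mathcal F$. Their midpoint is $z$, so they lie in $\Phi$, as does $O$. The resulting directions $\chi_e-\chi_f$, one for each $e\in R\setminus O$, are linearly independent. Thus
$$|R\setminus O|\le\dim\Phi\le k/2+1 .$$
Every $v\notin W$ now has $\deg_R(v)\le k+2\le B_v+j$. So $R$ has excess at most $j$ and is cheaper than $O_j$, a contradiction.

By (1), there are multipliers that make $O_j$ $W$-optimal and are positive only at nodes of degree exactly $B_v+j$. Apply Lemma 3 to $O_k$ and $O_{k+1}$ with these multipliers. Each term of the first sum in $D$ is at most one, and each term of the second is zero. The distance is therefore at most $3|W|+7|W|^2\le10|W|^2\le160\,n^2/k^2$. ∎

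PROOF OF THEOREM 4, PART 1. Join $O_n,O_{n-1},\dots,O_{k^*}$ by Theorem 5. The first of these is the MST. Between $O_{k+1}$ and $O_k$, every tree either has cost at most $\mathrm{opt}_{k+1}$ and excess at most $k+3$, or has cost at most $\mathrm{opt}_k$ and excess at most $k+2$. By Lemma 5, the length is at most
$$n\lceil\sqrt{8n}\,\rceil+\sum_{k\ge\sqrt{8n}}\frac{160\,n^2}{k^2}=O(n^{3/2}).\qquad∎$$

### 4.2 A monotone descent

The next lemma is that of Bousquet et al. [3], stated for nonuniform bounds. We include its short proof.

**LEMMA 6.** *If $\mathrm{exc}(U)<\mathrm{exc}(Z)$, then some swap brings $Z$ one step closer to $U$ without increasing its excess.*

PROOF. Let $X\ne\emptyset$ be the set of nodes with $\deg_Z(v)=B_v+\mathrm{exc}(Z)$. Each of them meets more edges of $Z\setminus U$ than of $U\setminus Z$. At most $|X|-1$ edges of $Z$ lie inside $X$, so
$$|U\setminus Z|=|Z\setminus U|\ge\sum_{v\in X}\deg_{Z\setminus U}(v)-(|X|-1)>\sum_{v\in X}\deg_{U\setminus Z}(v).$$
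Some edge of $U\setminus Z$ therefore misses $X$. Add it, and remove an edge of $Z\setminus U$ from the cycle it closes. ∎

PROOF OF THEOREM 4, PART 2. Starting from $k_0$, let $k_{j+1}$ be the least $k$ with $\mathrm{lp}_k\le\mathrm{lp}_{k_j}/2$, for as long as such a $k$ exists. Let $k_J\le n$ be the last value obtained, and put $k_{J+1}=n+1$.

Start with $Z=U_n$, the MST. In stage $j=J,\dots,0$, move $Z$ toward $U_{k_j}$ by Lemma 6 until $\mathrm{exc}(Z)\le k_j+1$. The excess never increases, and it ends at no more than $k_0+1$.

Consider a tree $Z$ in stage $j$, and put $k=k_{j+1}-1$. Then $\mathrm{exc}(Z)\le k+2$. All edges of $Z$ come from the MST or from $U_{k_j},\dots,U_{k_J}$, and the MST costs at most $\mathrm{lp}_{k_J}$. Hence
$$c(Z)\le\mathrm{lp}_{k_J}+\sum_{i=j}^J\mathrm{lp}_{k_i}\le2\,\mathrm{lp}_{k_j}\le4\,\mathrm{lp}_k .$$
So $Z$ is $(4,2)$-good for $k$.

Each swap lowers the distance to the current target by one. Changing the target raises that distance by at most the distance between the two targets. By the triangle inequality, the length is at most $\sum_{k=k_0}^{n-1}\mathrm{dist}(U_k,U_{k+1})$. This is $O(n^{3/2})$, as in the proof of Theorem 2. ∎

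### 4.3 Hardness of slack one

PROOF OF THEOREM 4, PART 3. It is NP-complete to decide whether a connected graph $H$ with a leaf $r$ has a Hamiltonian path. Take two copies of $H$, join the two copies of $r$ by an edge, and attach two new pendant nodes to every node of each copy. Give all these edges cost 0. Add all missing edges at cost 1, and set every $B_v=2$. The resulting graph is complete, so $k^*=0$.

A zero-cost tree consists of the joining edge, all pendant edges, and a spanning tree of each copy. It has degree 4 at each copy of $r$, and hence excess at least 2. An $(\alpha,1)$-descent thus begins at cost zero and ends at positive cost. Let $Y=Z+e-f$ be its first tree of positive cost, where $Z$ is the preceding tree.

Suppose that $H$ has a Hamiltonian path. This path ends at $r$, so $\mathrm{opt}_2=0$. Then $Y$ can be good only for some $k\le1$, which means that $Y$ has maximum degree at most 4.

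For at least one copy of $H$, the edge $f$ is neither an edge of that copy nor one of its pendant edges. On that copy, $Z$ induces a spanning tree of maximum degree at most 2. Inspecting $Z$ therefore decides whether $H$ has a Hamiltonian path. ∎

## 5. A LOWER BOUND ON THE NUMBER OF SWAPS

### 5.1 The instance

Let $n=2N$ and $M=\lfloor\alpha N\rfloor+1$. The nodes are *hubs* $u_0,\dots,u_{N-1}$ and *clients* $z_0,\dots,z_{N-1}$, all with $B_v=2$. Consecutive hubs are joined by edges of cost 0. Client $z_j$ is joined to $u_0$ at cost 0. For $1\le i\le j$, it is joined to $u_i$ at cost $M^{N-\lfloor j/i\rfloor}$.

Let $1\le k\le N$. The hub path and the edges $z_ju_{\lfloor j/k\rfloor}$ form a tree of excess at most $k$ and cost at most $NM^{N-k}$. Hence $k^*\le1$ and $\alpha\cdot\mathrm{opt}_k<M^{N-k+1}$. It follows that
$$\text{a tree of cost at most }\alpha\cdot\mathrm{opt}_k\text{ contains }z_ju_i\text{ only if }i\le\lfloor j/k\rfloor.\tag{5}$$

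### 5.2 Proof of Theorem 3

Put $b=a+2$ and $K=\lceil\sqrt{bN}\,\rceil$. Since $N\ge16b$, we have $K^2\le4bN$ and $2K\le N$.

**CLAIM 2.** *Let $K\le k<k'\le2K$ with $k'-k\ge2b$. If $Z$ and $Z'$ are $(\alpha,a)$-good for $k$ and $k'$, respectively, then $\mathrm{dist}(Z,Z')\ge N/96$.*

PROOF. Put $g=k'-k$ and $d=k+b$, so that $Z$ has maximum degree at most $d$. For each client $z_j$, choose an edge $z_ju_{\sigma(j)}$ of $Z$, taking one that also lies in $Z'$ if possible. Let $X$ be the set of clients for which this is impossible. Then $\mathrm{dist}(Z,Z')\ge|X|$.

For a positive integer $t$, define
$$F(t)=\sum_{j=0}^{N-1}\lfloor j/t\rfloor=\sum_{i\ge1}(N-it)^+ .$$
At most $id$ clients have $\sigma(j)<i$, so $\sum_j\sigma(j)\ge F(d)$.

By (5), $\sigma(j)\le\lfloor j/k\rfloor$ for all clients, and $\sigma(j)\le\lfloor j/k'\rfloor$ for clients outside $X$. These two bounds differ by at most $Ng/K^2+1$. This is at most $3Ng/K^2$, because $Ng/K^2\ge1/2$. Therefore
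$$F(d)-F(k')\le|X|\cdot\frac{3Ng}{K^2}.\tag{6}$$

Let $r=\lfloor N/k'\rfloor\ge1$. Then $r(r+1)\ge\frac12(N/k')^2\ge N^2/(8K^2)$. Since $k'-d\ge g/2$, we get
$$F(d)-F(k')\ge\sum_{i=1}^r i\,(k'-d)\ge\frac{gN^2}{32K^2}.$$
Together with (6), this gives $|X|\ge N/96$. ∎

Choose a good tree from the swap sequence for each of the values $k=K,K+2b,K+4b,\dots$ up to $2K$. By Claim 2, these $\lfloor K/(2b)\rfloor+1$ trees are pairwise at distance at least $N/96$. In whatever order they occur, the sequence has length at least
$$\Big\lfloor\frac K{2b}\Big\rfloor\cdot\frac N{96}\ \ge\ \frac{N^{3/2}}{384\sqrt{a+2}} .$$
This proves Theorem 3. ∎
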